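# Near-Optimal Meeting Times for Gossiping Robots Confined to Planar Territories

Claude

*Autonomous unpublished manuscript*

**Abstract.** In gossip coverage control each robot moves inside its own territory, and two neighbors can trade territory only when they reach their common border together. We ask how long such a meeting must take when each robot knows only the map and its own territory. We assume unit edges, communication between adjacent vertices, a common clock, shared random bits, and known bounds $m\le M$ on the sizes of the two territories. Letting one robot wait while the other searches takes expected time $O(mM)$. We prove that on occupancy grids the optimal worst-case expected time is $M\sqrt m$, up to a factor $M^{o(1)}$. The upper bound holds for arbitrary obstacles and arbitrary connected territories. It extends to $n$-vertex planar graphs of bounded degree, up to a factor $n^{o(1)}$. Without planarity there is no polynomial gain: on some graphs of maximum degree three, two territories of size at most $m$ require time $\Omega(m^2/\log^5 m)$.

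## I. Introduction

Robots with short-range radios must travel in order to talk. In the gossip coverage algorithm of Durham, Carli, Frasca, and Bullo [1], the environment is a graph divided into connected territories. Each robot wanders in its own territory, and two robots that come close to each other repartition the union of their territories.

Arranging these meetings is an unusual rendezvous problem. A robot has the full map, but it does not know who owns the vertices beyond its border, because its neighbors trade territory without telling it. Two territories may touch along a single edge, and either of them may be a long, winding set.

This paper asks how quickly the best motion protocol can bring two such neighbors together. A simple protocol has the owner of the smaller territory wait at a random vertex while the other robot tours its whole territory. Its expected time is at most of the order of the product of the two sizes. We show that in the plane one can save nearly the square root of the smaller size, and essentially no more.

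### Literature Review

Gossip coverage was introduced in [2] and adapted to graphs in [1]. The Random Destination & Wait Motion Protocol of [1] is analyzed there through an exponentially small lower bound on the meeting probability, which suffices for convergence. Later work, such as [3], [4], improves the quality of the final partition when neighbors are able to communicate.

Rendezvous search is surveyed in [5]. Agents that have a map and may move anywhere can meet in time $O(\delta\log^2 n)$ from distance $\delta$ [6]. Agents that start at adjacent vertices of an unknown graph are studied in [7]. Neither model confines the agents to private regions.

The closest problem we know is channel rendezvous in radio networks, where two agents hold intersecting sets of sizes $m$ and $M$ and must choose the same element at the same time. For a universe of size $n$, Chen, Russell, Samanta, and Sundaram [8] obtain time $O(mM\log\log n)$ deterministically and $O(m+M+\log n)$ with shared random bits; see also [9]. The latter bound uses min-wise hashing [10] and lets an agent jump to any element in one step. A robot may need $M$ steps for such a jump, which cancels the gain. We are not aware of an earlier bound below $O(mM)$ for confined robots.

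Our proofs borrow Whitney's decomposition [11], the planarity argument behind Moore's triod theorem [12], and backwards analysis [13]. The grid lower bound uses a planted intersection, as in the study of set disjointness [14], together with hypercontractivity [15].

### Statement of Contributions

Our results assume synchronous robots with shared random bits and known size bounds $m\le M$.

First, we give a motion protocol with expected meeting time $M^{1+o(1)}\sqrt m$ on every occupancy grid, and $M\sqrt m\,n^{o(1)}$ on planar graphs of bounded degree. Its main ingredient is a way for two disjoint connected sets in the plane to agree, without communication, on a label for the parts of them that touch.

Second, we prove that every protocol needs time $M^{1-o(1)}\sqrt m$ in the worst case, even on a grid without obstacles. For territories of equal size the optimal exponent is therefore $3/2$.

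Third, we show that planarity and coordination are both needed. The exponent is $2$ on general graphs of bounded degree. It is also at least $2$ on grids when the robots move independently in steady state, as they do in the long run under the protocol of [1].

### Paper Structure and Notation

Section II develops the geometric tools. Section III gives the model, the protocol, and the main theorems, which are proved in Sections IV and V. Section VI concludes. The published results we use are stated in Appendix A.

Logarithms are to base two. Two vertex sets are *adjacent* if an edge joins them, and they *touch* if they intersect or are adjacent. Throughout, $5\le m\le M$ and $K=\lceil\sqrt m\,\rceil$.

## II. Preliminaries

### A. Territories and Blocks

The environment is a connected graph $G$ with $n$ vertices, unit edges, and degrees at most a constant $\Delta$. It is an *occupancy grid* if it is a subgraph of the lattice $\mathbb Z^2$. A *territory* is a nonempty connected vertex set, and its *border edges* are the edges leaving it.

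A territory $P$ with $|P|\le M$ has *nominal size* $\mu=m$ if $|P|\le m$, and $\mu=M$ otherwise. Root a spanning tree of $P$ and repeatedly cut off a lowest subtree with at least $\mu/K$ vertices. This splits $P$ into at most $K+1$ connected *blocks*, each with at most $\Delta\mu/K+1$ vertices.

### B. Planar Environment on a Board

The *board* $\mathbb T$ is the $L\times L$ grid with one diagonal added in each unit square, where $L=2^{d^2}$ for an integer $d\ge2$. Let $o$ be its lower left corner. We place the environment on the board in one of two ways.

- **Occupancy grids.** Take the least $d$ with $L\ge 8M$, and cut $\mathbb Z^2$ into boards with a uniformly random shift. A connected set of at most $2M$ vertices lies in one board and avoids its corner with probability at least $(3/4)^2>1/2$. Border edges that leave the board are ignored.
- **Planar graphs.** By Fact A.1 we may take $d=O(\sqrt{\log n})$ and represent the vertices of $G$ by disjoint connected subsets of $\mathbb T\setminus\{o\}$. Each edge of $G$ is represented by one edge of $\mathbb T$ between the corresponding subsets.

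We identify territories, blocks, and border edges with their images. In the rest of this section and in Section IV, connectivity and adjacency refer to $\mathbb T$. The board serves only for computation, and the robots move in $G$.

### C. Tiles and Channels

The *dyadic squares* are obtained by repeatedly quartering the board. Let $3W$ be the square concentric with $W$ with three times its side. Given a territory $P$, call a dyadic square $W$ *clear* if it is a single vertex outside $P$ or if $3W\cap P=\emptyset$. The maximal clear squares are the *tiles* of $P$. They partition $\mathbb T\setminus P$, and every tile adjacent to $P$ is a single vertex.

**Proposition II.1 (Channel Decomposition).** *Each tile is adjacent to $O(1)$ tiles. Moreover, one can mark $O(K\log L)$ tiles, with union $X$, so that*

1. *$P\cup X$ is connected and contains $o$; and*
2. *each component of $\mathbb T\setminus(P\cup X)$ is adjacent to at most two blocks and to $O(\log L)$ marked tiles.*

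The proof is in Appendix B. We fix one such marking for each territory.

**Definition II.2 (Channels).** The components of $\mathbb T\setminus(P\cup X)$ are the *channels* of $P$. For a channel $C$:

- a *gate* is a marked tile adjacent to $C$;
- a *port* is a tile of $C$ adjacent to a gate; and
- an *anchor* is a vertex of $P$ adjacent to a gate of $C$.

By Proposition II.1, each channel has $O(\log L)$ gates, ports, and anchors. Only $O(K\log L)$ channels have a gate.

### D. Names of Channels

A *cell* is a dyadic square whose side is a power of $2^d$. The cells form a tree of depth $d$, in which every cell other than a single vertex has $D=4^d$ children.

**Definition II.3 (Names).** A dyadic square $W$ is a *name* of the channel $C$ if at least one of the following holds:

1. $W$ is a gate of $C$;
2. $W$ is a cell and $C$ contains a child of $W$;
3. $W$ is a cell with three distinct children $T_1,T_2,T_3$ such that a connected subset of $C\setminus(T_1\cup T_2\cup T_3)$ is adjacent to all three.

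Order the children of each cell uniformly at random, independently for different cells. This orders the vertices of $\mathbb T$ lexicographically, and we write $\min S$ for the first vertex of a set $S$. The order defines two kinds of lists.

*Record lists.* For each $p\in P$, fix in advance a walk in $P$ that starts at $p$ and visits all of $P$. The list $R(P,p)$ consists of the dyadic squares that contain the minimum of some initial segment of this walk.

*Name lists.* Let $r$ be a tile of a channel $C$. A child $T$ of a cell $W$ is *reachable* if there is a connected set $S\subseteq C$ intersecting $r$ such that $T$ is the first child of $W$, in the random order, that intersects $S$. Explore the cell tree from the top. If the current cell is a name of $C$, put it in the list $F(C,r)$ and go no deeper. Otherwise explore its reachable children.

## III. Models, Problem Formulation, and Proposed Solution

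### A. Robot Network Model

The robots own disjoint territories and have the following capabilities.

- **(C1)** Each robot knows $G$, its own territory and position, and the numbers $m$ and $M$.
- **(C2)** At each time step a robot stays put or moves along an edge inside its territory. Computation takes no time.
- **(C3)** The robots have a common clock, shared random bits, and private random bits.
- **(C4)** Two robots *meet* when they occupy adjacent vertices of $G$ at the same time.

### B. Problem Statement

A *motion protocol* determines the trajectory of each robot from the information in (C1) and (C3). An *$(m,M)$-pair* consists of two disjoint territories, adjacent in $G$, one with at most $m$ vertices and the other with at most $M$. The *meeting time* of a protocol is the largest expected time until the two owners meet, over all $(m,M)$-pairs and initial positions. We wish to minimize it.

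### C. The Host & Guest Motion Protocol

Fix a vertex $p_0$ in each territory $P$. For a channel $C$ of $P$, let $A(C)$ be the union of

- the lists $F(C,r)$, over all ports $r$ of $C$;
- the lists $R(P,p)$, over $p=p_0$ and all anchors $p$ of $C$; and
- the set of dyadic squares that touch a gate of $C$ and are at least as large as that gate.

For a border edge $e=xx'$ with $x\in P$ and $x'\in C$, let
$$B(e)=A(C)\cup F(C,\{x'\})\cup R(P,x).$$
Thus $A(C)$ depends only on a channel, whereas $B(e)$ uses the exact point of contact.

A *label* is a vertex of $\mathbb T$ or an ordered pair of dyadic squares. The parameters $\kappa$ and $\eta$ below are of size $2^{O(d\log d)}$ and are fixed in Section IV.

An *offer* pairs a label with a block. The offers of $P$ are:

- $(y,\text{block})$, whenever the vertex $y\in X$ is adjacent to the block; and
- $((u,v),\text{block})$, whenever the block is adjacent to a channel $C$ such that $C$ has a gate, $|A(C)|\le\kappa$, $u,v\in A(C)$, and $u$ is a name of $C$.

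A *request* pairs a label with a border edge $e=xx'$, where $x\in P$. The requests of $P$ are:

- $(x,e)$; and
- $((u,v),e)$, whenever $x'$ lies in a channel $C$, $|B(e)|\le\kappa$, $u,v\in B(e)$, and $v$ is a name of $C$.

---

**Host & Guest Motion Protocol**

Time is divided into phases of a common length $\Theta(\eta M)$. In each phase a robot of nominal size $\mu$ acts as follows.

1. From fresh shared bits, draw the shift (for occupancy grids) and the random order. Declare each label *active* independently with probability $1/K$. An offer or request is active if its label is.
2. Become a *host* or a *guest* by a private fair coin.
3. As a host, choose an active offer uniformly at random, go to its block, and repeat a closed depth-first tour of that block until the phase ends.
4. As a guest, rest for $M$ steps. If there are at most $8\eta\mu/K$ active requests, make a depth-first tour of the territory. Stop once at the inner end of each edge with an active request, for $\tau=\lceil 2\Delta mM/(\mu K)\rceil$ steps.

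A host without active offers rests. So does a robot whose territory has more than $M$ vertices or is not contained in a single board minus its corner.

---

Since $K^2\ge m$, a guest needs at most $3M+8\eta\mu\tau/K=O(\eta M)$ steps, so its tour fits in a phase.

### D. Illustrative Example

Let $m=M$, and suppose both territories run along a horizontal line. Cut the line into intervals of length $\sqrt m$ and use these as labels. In a typical phase each robot has $O(1)$ active intervals. The host patrols one of them, while the guest waits $O(\sqrt m)$ steps at each of its $O(\sqrt m)$ active vertices. A phase takes $O(m)$ steps and succeeds with probability $\Omega(1/\sqrt m)$.

For two interlaced spirals, a region of the map may be crossed by many blocks of each territory, so its location does not tell either robot where to go. Names resolve this ambiguity.

### E. Meeting Time Property

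**Theorem III.1 (Upper Bound).** *Under (C1)–(C4), the meeting time of the Host & Guest Motion Protocol is at most*

1. *$M\sqrt m\cdot2^{O(\sqrt{\log M}\,\log\log M)}$ on every occupancy grid; and*
2. *$M\sqrt m\cdot2^{O(\sqrt{\log n}\,\log\log n)}$ on every planar graph of bounded degree.*

**Remark III.2 (Use in Gossip Coverage).** Phases use fresh randomness, so the theorem applies anew after each exchange, once the robots are inside their territories. Suppose the robots run the Pairwise Partitioning Rule of [1] on an occupancy grid, and all territories have at most $m=M$ vertices. If the partition is not pairwise-optimal, then some adjacent pair would improve it, so the next improvement occurs in expected time at most $m^{3/2+o(1)}$. The Poisson communication model of [1], with fixed intensity, costs only a constant factor: let the robots pause for one time unit after each step.

### F. Lower Bounds and Discussion

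**Theorem III.3 (Lower Bounds).** *Assume (C1)–(C4).*

1. *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, on a square grid of side at least $2M$, every protocol has meeting time at least $c_\varepsilon M^{1-\varepsilon}\sqrt m$.*
2. *On the same grid, suppose the robots move independently, and the position of each has a time-independent distribution determined by its territory. Then some $(m,M)$-pair needs expected time $\Omega(mM)$.*
3. *For $m=M$, there are graphs of maximum degree three with $O(m^6)$ vertices on which every protocol has meeting time $\Omega(m^2/\log^5m)$.*

Statement 2 covers the Random Destination & Wait Motion Protocol in steady state, with any destination distribution and waiting time.

**Remark III.4 (Help from Other Robots).** In the instances used for statement 1, the rest of the grid is connected and can be given to a single third robot. In a large grid this robot can start too far away to reach the other two in time. Hence relayed messages cannot beat statement 1 for a guarantee that depends only on the two sizes. We make no such claim when all territories are small.

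## IV. Meeting Time Proofs

We first show that names are nearly unambiguous and that the lists are short. We then show that two neighbors have names in common. Let $h=\sum_{j=1}^D1/j=O(d)$.

**Lemma IV.1 (Few Channels per Name).** *A dyadic square is a name of $O(D^3)$ channels of a given territory.*

*Proof.* A tile is a gate of $O(1)$ channels. Channels are disjoint, so at most $D$ of them contain a child of a given cell. If three channels satisfied condition 3 of Definition II.3 with the same three children, the planar graph $\mathbb T$ would have a $K_{3,3}$ minor. So at most $2\binom D3$ channels satisfy condition 3. ∎

**Lemma IV.2 (Record Lists).** $\mathbb E|R(P,p)|\le(1+\log L)\,h^d$.

*Proof.* Call a visited child of a cell *leading* if it precedes, in the random order, all siblings that the walk first entered earlier. The $j$th child entered is leading with probability $1/j$, so a cell has at most $h$ leading children in expectation. If $z$ is the minimum of an initial segment, then every cell containing $z$, except the whole board, is leading. The orders at different cells are independent, so the expected number of such $z$ is at most $h^d$. Each lies in $1+\log L$ dyadic squares. ∎

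**Lemma IV.3 (Name Lists).** *Let $r$ be a tile of a channel $C$. For every connected $S\subseteq C$ that intersects $r$, some member of $F(C,r)$ contains $\min S$. Moreover, $\mathbb E|F(C,r)|\le(2h)^d$.*

*Proof.* Every explored cell intersects $C$. An explored cell whose children are single vertices is therefore a name of $C$, so every branch of the exploration ends at a name. If a cell contains $\min S$, then its child containing $\min S$ is reachable. This proves the first claim.

Now fix a cell $W$ that has children and is not a name of $C$. The dyadic square $r\subseteq C$ contains no child of $W$, so it is disjoint from $W$ or lies inside one child. For a set $Z$ of children, define $\Phi(Z)\subseteq Z$ as follows.

- If $r$ lies in a member of $Z$, then $\Phi(Z)$ consists of that member.
- Otherwise, $\Phi(Z)$ consists of the members of $Z$ adjacent to the component of $C\setminus\bigcup Z$ that contains $r$.

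Since $W$ is not a name, $|\Phi(Z)|\le2$.

Let $Z_j$ be the set of the first $j$ children, and suppose the $j$th child $T$ is reachable by means of a set $S$. We claim that $T\in\Phi(Z_j)$. If $r$ lies in a member of $Z_j$, then $S$ intersects that member, which must be $T$. Otherwise, follow a path in $S$ from $r$ until it first enters $T$. Before that step it avoids $\bigcup Z_j$, and the claim follows.

Given the set $Z_j$, its last member is uniformly distributed. The $j$th child is thus reachable with probability at most $2/j$, and $W$ has at most $2h$ reachable children in expectation. Reachability depends only on the order at $W$, and being a name does not depend on the order. Induction on the height of $W$ gives the bound. ∎

It follows that $\mathbb E|B(e)|=O((2h)^d\log^2L)$. We choose $\kappa=2^{O(d\log d)}$ so that
$$\Pr\big[\,|B(e)|>\kappa\,\big]\le1/4 .\tag{1}$$

The next proposition is the central step. It says that one of two neighbors can list names for both relevant channels without knowing the point of contact.

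**Proposition IV.4 (Common Names).** *Let $P,P'\subseteq\mathbb T\setminus\{o\}$ be disjoint territories, joined by a border edge $xx'$ with $x\in P$ and $x'\in P'$. Suppose $x'$ lies in a channel $C$ of $P$, and $x$ lies in a channel $C'$ of $P'$. Let $A,B$ and $A',B'$ be the corresponding lists, and put*
$$I=A\cap B',\qquad I'=A'\cap B .$$
*Then, for every outcome of the random order, at least one of the following holds:*

- *$C$ has a gate, and $I$ contains a name of $C$ and a name of $C'$;*
- *$C'$ has a gate, and $I'$ contains a name of $C$ and a name of $C'$.*

*Proof.* Let $X$ and $X'$ be the marked sets of $P$ and $P'$.

*Step 1: four sources of names.* For $p\in P\cap C'$, let $S$ be the longest initial segment of the walk of $P$ from $p$ that stays in $C'$.

If $P\not\subseteq C'$, then the next vertex of the walk is adjacent to $C'$ and lies outside $C'\cup P'$, so it belongs to $X'$. Hence $C'$ has a gate and $S$ intersects a port of $C'$. By Lemma IV.3, $R(P,p)\cap A'$ contains a name of $C'$.

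If $P\subseteq C'$, then $S$ covers $P$ and contains $x$. By Lemma IV.3, $R(P,p)\cap F(C',\{x\})$ contains a name of $C'$.

We obtain the following statements, and their mirror images with $P$ and $P'$ exchanged.

- **(a)** *If $P\not\subseteq C'$, then $C'$ has a gate and a name in $I'$.* Take $p=x$.
- **(b)** *If $P\subseteq C'$, then $C'$ has a name in $I$.* Take $p=p_0$.
- **(c)** *If an anchor $p$ of $C$ touches $C'$, then $C'$ has a name in $I$.* For $p\in C'$, use the argument above. Otherwise $p$ lies in a gate of $C'$, and this gate belongs to $R(P,p)\cap A'$.
- **(d)** *If a gate of $C$ touches a gate of $C'$, then one of the two channels has a name in $I\cap I'$.* Indeed, the larger gate belongs to $A\cap A'$.

By (a), (b), and their mirror images, each channel has a name in $I\cup I'$. So (d) proves the proposition if a gate of $C$ touches a gate of $C'$. Assume from now on that this does not happen.

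If $P\subseteq C'$ and $P'\not\subseteq C$, then (b) and the mirror image of (a) give the first alternative. The opposite case is symmetric. It remains to treat the cases in which both inclusions hold or neither does.

*Step 2: a path around the contact.* View the board as a triangulated closed square. Let $Y$ and $Y'$ be the subcomplexes induced by $P\cup X$ and $P'\cup X'$. Both are connected and contain $o$, so $Y\cup Y'$ is connected.

Since $x\notin Y'$ and $x'\notin Y$, the open edge $xx'$ lies in a component $O$ of the complement of $Y\cup Y'$. This component is a union of open simplices. By Fact A.4, the subcomplex $\overline O\setminus O$ of $Y\cup Y'$ is connected. It contains $x$ and $x'$, so it contains a path $\Pi$ from $x$ to $x'$, each edge of which lies in $Y$ or in $Y'$.

Every open simplex outside $Y$ has vertices outside $P\cup X$, and these all lie in one channel of $P$. That channel does not change when we pass to a face that is also outside $Y$. Since $O$ is connected, every simplex of $O$ has a vertex in $C$, and likewise one in $C'$. Hence every vertex of $\Pi$ touches both $C$ and $C'$. In particular, the vertices of $\Pi$ in $X$ lie in gates of $C$, and those in $X'$ lie in gates of $C'$.

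*Step 3: the remaining cases.* Suppose both inclusions hold, so that $P\cap X'=P'\cap X=\emptyset$. The first edge of $\Pi$ is in $Y$ and the last is in $Y'$. Some vertex of $\Pi$ therefore lies in $(P\cup X)\cap(P'\cup X')=X\cap X'$. Then two gates touch, contrary to our assumption.

Suppose neither inclusion holds. Every vertex of $\Pi$ lies in $P\cup X'$ or in $P'\cup X$. The vertex $x$ lies only in the first set, and $x'$ lies in the second. So $\Pi$ has an edge $ab$ with $a\in P\cup X'$ and $b\in P'\cup X$. By symmetry assume that this edge is in $Y$. Then
$$b\in(P\cup X)\cap(P'\cup X)=X,$$
so $b$ lies in a gate of $C$. Since gates do not touch, $a\notin X'$. Hence $a\in P$ is an anchor of $C$, and it touches $C'$. Now (c) and the mirror image of (a) give the first alternative. ∎

**Lemma IV.5 (Offers and Requests).** *There is $\eta=2^{O(d\log d)}$ with the following properties.*

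1. *A territory has at most $\eta K$ offers, and at most $\eta$ with any given label.*
2. *A territory has at most $\eta\mu$ requests, and at most $\eta\mu/K$ with any given label.*
3. *Let a border edge $e$ join two disjoint territories in $\mathbb T\setminus\{o\}$. With probability at least $1/2$ there is a label $\ell$ such that one territory offers $\ell$ with the block containing its end of $e$, and the other has the request $(\ell,e)$.*

*Proof.* There are $O(K\log L)$ channels with a gate, and each gives at most $2\kappa^2$ offers. There are $O(K\log L)$ offers with vertex labels, and $O(1)$ for each vertex. A label $(u,v)$ is offered only through channels named by $u$, so Lemma IV.1 gives statement 1.

There are $O(\mu)$ border edges, each with at most $\kappa^2+1$ requests. A vertex label is requested $O(1)$ times. A label $(u,v)$ is requested only at edges entering one of the $O(D^3)$ channels named by $v$. Each such channel is adjacent to at most two blocks, and each block has $O(\mu/K)$ border edges. This gives statement 2.

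For statement 3, write $e=xx'$ as in Proposition IV.4. If $x'\in X$, take $\ell=x'$. If $x\in X'$, take $\ell=x$. Otherwise the proposition applies, and by (1) all four lists have size at most $\kappa$ with probability at least $1/2$. In the first alternative, let $u,v\in I$ be names of $C$ and $C'$, respectively. Then $P$ offers $(u,v)$ with the block of $x$, and $P'$ requests $(u,v)$ at $e$. The second alternative is symmetric. ∎

*Proof of Theorem III.1.* Fix an $(m,M)$-pair, an edge $e$ joining its territories, and a phase. With probability at least $1/2$, both territories lie in one board and avoid $o$. Given this, the label $\ell$ of Lemma IV.5 exists with probability at least $1/2$. With probability $1/4$ the offering robot is a host and the other is a guest, and with probability $1/K$ the label $\ell$ is active.

Condition on these events, the shift, and the order. The other labels are still active independently. By Lemma IV.5, the host has at most $2\eta$ active offers in expectation, and the guest has at most $2\eta\mu/K$ active requests in expectation. With probability at least $1/2$, neither number exceeds four times its bound. The guest then makes its tour, and the host chooses the desired offer with probability at least $1/(8\eta)$.

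Let $\mu'$ be the nominal size of the host. The host reaches its block within $M$ steps, and a tour of the block takes at most $2\Delta\mu'/K$ steps. This is at most $\tau$, because $\mu\mu'\le mM$. So the robots meet while the guest waits at $e$.

Each phase thus succeeds with probability at least $1/(256\eta K)$, whatever happened before. The expected time is $O(\eta^2MK)$. The two statements follow from $d=O(\sqrt{\log M})$ and $d=O(\sqrt{\log n})$, respectively. ∎

## V. Lower Bound Proofs

In each case we choose the pair of territories at random. For statements 1 and 3 we fix all random bits of the protocol, so that each trajectory is a function of the robot's own territory. Our estimates hold for every choice of these bits, so averaging yields a pair that is hard for the randomized protocol.

### A. Grids

The grid instances are two combs with exactly one pair of touching teeth. This forces their teeth to be correlated. The next lemma, proved in Appendix C, shows that the correlation is of little use.

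**Lemma V.1 (Weak Correlation).** *Let $s\ge2$ be an integer and $\gamma=2^{-s-1}/(s-1)$. Let finitely many independent pairs $(\xi_i,\zeta_i)$ equal $(1,0)$, $(0,1)$, and $(0,0)$ with probabilities $1/2$, $\gamma$, and $1/2-\gamma$. If the event $\mathcal E$ depends only on $\xi$ and the event $\mathcal F$ only on $\zeta$, then*
$$\Pr[\mathcal E\cap\mathcal F]\le\big(\Pr[\mathcal E]\Pr[\mathcal F]\big)^{1-1/s}.$$

*Proof of Theorem III.3, statement 1.* Fix an integer $s\ge\max\{2,1/\varepsilon\}$. Let $k=\lfloor\sqrt{m/5}\rfloor$ and $J=\lfloor M/(5k)\rfloor$, so that $Jk\ge M/10$. Divide the indices $0,\dots,Jk-1$ into $J$ consecutive groups of size $k$. For bit vectors $\xi,\zeta$ and a group $\beta$, define two territories, translated to the middle of the grid.

- $P(\xi)$ consists of the row $\{0,\dots,4Jk-1\}\times\{2\}$ and a tooth $(4i,1)$ for every $i$ with $\xi_i=1$.
- $P'(\beta,\zeta)$ is a serpentine path with teeth. For each $i\in\beta$ it contains the columns $\{4i,4i+2\}\times\{-k,\dots,-1\}$ and the vertices $(4i+1,-k)$ and $(4i+3,-1)$. It also contains the tooth $(4i,0)$ if $\zeta_i=1$.

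Then $|P|\le5Jk\le M$ and $|P'|\le5k^2\le m$. Each robot starts at the left end of its row or path.

Draw $(\xi,\zeta)$ as in Lemma V.1. Choose a uniform index $i$, let $\beta$ be its group, and reset $\xi_i=\zeta_i=1$. The two territories are joined by exactly one edge, between the teeth of index $i$.

Fix a window of $k$ consecutive time instants. During it, the first robot visits teeth of at most two groups. The second visits at most one tooth, since its teeth are more than $k$ apart inside $P'$.

Consider the distribution *before* resetting. Let $a_\beta$ be the probability that the first robot visits a tooth of group $\beta$ in the window. For $i\in\beta$, let $b_i$ be the probability that the owner of $P'(\beta,\zeta)$ visits tooth $i$ in the window. Then
$$\sum_\beta a_\beta\le2,\qquad\sum_{i\in\beta}b_i\le1 .$$

For a fixed $i$, resetting changes the law of $\xi$ into its law conditioned on $\xi_i=1$, and similarly for $\zeta$. After resetting, the robots therefore visit their teeth of index $i$ with probabilities at most $2a_\beta$ and $b_i/\gamma$. These two events depend only on the original $\xi$ and the original $\zeta$, respectively. By Lemma V.1 and Jensen's inequality, the probability of a meeting in the window is at most
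$$\frac1{Jk}\sum_\beta\sum_{i\in\beta}\Big(\frac{2a_\beta b_i}{\gamma}\Big)^{1-1/s}\le\Big(\frac4{\gamma Jk}\Big)^{1-1/s}=O_\varepsilon(M^{\varepsilon-1}).$$
With probability at least $1/2$, the robots thus need $\Omega_\varepsilon(M^{1-\varepsilon})$ windows, each of length $k=\Omega(\sqrt m)$. ∎

*Proof of Theorem III.3, statement 2.* Use the same construction with $\gamma=1/4$, $k=\lfloor m/5\rfloor$, and $J=\lfloor M/(5k)\rfloor$. Replace the serpentine path by a straight row of $4k$ vertices at height $-1$.

Let $\pi$ and $\pi'$ be the stationary probabilities of the two touching teeth. The probabilities of all teeth of one territory sum to at most one. The conditioning argument above therefore gives $\mathbb E\pi\le2/(Jk)$ and $\mathbb E\pi'\le4/k$.

By Markov's inequality, some pair has $\pi\le6/(Jk)$ and $\pi'\le12/k$. By independence, its owners meet at any given instant with probability at most $72/(Jk^2)=O(1/(mM))$. ∎

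### B. Non-planar Graphs

*Proof of Theorem III.3, statement 3.* We may assume that $m$ is large. Let $k$ be the largest power of two with $8k\log k\le m$, and let $U=\{1,\dots,k^3\}$.

The graph has two identical halves. Each half has, for every $x\in U$, a complete binary tree whose leaves are indexed by $U$. For $x\ne y$, leaf $y$ of tree $x$ is joined to leaf $x$ of tree $y$. The two roots of index $x$, one in each half, are also joined. The graph has maximum degree three and $O(k^6)$ vertices.

A sequence of $k$ distinct elements of $U$ defines a territory in either half: join the roots of consecutive terms through their two trees. This territory has at most $m$ vertices, and its owner starts at the first root. The roots visited during any $s\le k$ consecutive instants lie among $s$ consecutive terms.

Choose $x\in U$ uniformly. Given $x$, choose independently for each half a uniform sequence containing $x$. The two sequences have another common term with probability at most $1/k$. Each sequence by itself is uniform, and $x$ is a uniform term of it.

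Fix a period of $k$ instants and a dyadic subinterval $I$ of length $s$. Let $q_I(x)$ be the probability, given $x$, that the first robot visits root $x$ during $I$. Let $V_I$ consist of the $|U|/s$ elements with the largest values of $q_I$. Define $q'_I$ and $V'_I$ in the same way for the second robot.

The probability that some $s$ consecutive terms of a uniform sequence include $t$ elements of $V_I$ is at most $k\binom st s^{-t}\le k/t!$. The robot therefore visits $O(\log k)$ roots from $V_I$ during $I$ in expectation. Hence
$$\frac1{|U|}\sum_{x\in V_I}q_I(x)=O\Big(\frac{\log k}k\Big),$$
and by the choice of $V_I$,
$$q_I(x)=O\Big(\frac{s\log k}k\Big)\quad\text{for all }x\notin V_I.\tag{2}$$
The same holds for $q_I'$.

Suppose the robots meet at the roots $x$ during the period. Let $I$ be the largest dyadic interval containing that instant with $x\in V_I\cup V_I'$. It exists because $V_I=U$ for $s=1$. It is the whole period with probability at most $2/k$.

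Otherwise, (2) applies to the parent of $I$ for both robots. They are independent given $x$, so a fixed $I$ of length $s$ contributes probability at most
$$\frac2s\cdot O\Big(\frac{s^2\log^2k}{k^2}\Big).$$
There are $k/s$ intervals of each length and $\log k$ lengths. A meeting at $x$ thus occurs in a given period with probability $O(\log^3k/k)$.

With probability at least $1/2$, the robots therefore do not meet anywhere during the first $\Omega(k/\log^3k)$ periods. The expected time is $\Omega(k^2/\log^3k)=\Omega(m^2/\log^5m)$. ∎

## VI. Conclusion

For synchronous robots with shared random bits and known size bounds, the optimal meeting time on occupancy grids is $M\sqrt m$ up to a subpolynomial factor. The saving over waiting and searching comes from the fact that disjoint territories in the plane cannot cross. This lets two neighbors agree on a label for the parts of them that touch.

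The result is asymptotic. The subpolynomial factor is large, and we do not claim a speedup at the territory sizes used in the experiments of [1]. It remains open whether this factor can be made polylogarithmic, and whether a common clock with only private random bits is enough.

## Appendix A

We use the following published results.

**Fact A.1 ([16]).** Every planar graph with $n$ vertices is a minor of a square grid of side $O(n)$.

**Fact A.2 ([17], [18]).** A planar graph with a rooted spanning tree has a tree decomposition in which every bag is the union of at most three tree paths to the root.

**Fact A.3 ([19], [20]).** If a family of subtrees of a tree has at most $\nu$ pairwise disjoint members, then some set of at most $\nu$ nodes intersects all its members. Closing a set of nodes of a rooted tree under lowest common ancestors at most doubles its size, and each component of the rest of the tree is then adjacent to at most two nodes of the set.

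**Fact A.4 (Unicoherence [21]).** If $Y$ is a closed connected subset of a closed square and $O$ is a component of its complement in the square, then $\overline O\setminus O$ is connected.

**Fact A.5 (Two-point Inequality [15]).** For $1\le\rho\le2$ and $|\theta|\le1$,
$$\Big(\tfrac12(1+\theta)^\rho+\tfrac12(1-\theta)^\rho\Big)^{2/\rho}\ge1+(\rho-1)\theta^2 .$$

## Appendix B

*Proof of Proposition II.1.* Suppose a tile $W$ of side $s$ is adjacent to a tile of side at most $s/4$. The dyadic parent $W'$ of the smaller tile satisfies $3W'\subseteq3W$, so it is clear, contradicting maximality. Every neighbor of $W$ thus has side at least $s/2$, and $W$ has $O(1)$ neighbors.

Consider a vertex at distance $\delta\ge1$ from $P$, in a tile of side $s$. The dyadic parent of this tile is not clear, so $\delta\le8s$. Along a shortest path to $P$, the vertices at distances in $[2^j,2^{j+1})$ therefore lie in $O(1)$ tiles. The whole path intersects $O(\log L)$ tiles.

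Contract each tile to a vertex, and contract $P$ to a root. The resulting planar graph has a spanning tree of depth $O(\log L)$. Take the tree decomposition of Fact A.2, whose bags have size $O(\log L)$.

Call a connected set of tiles *bad* if it is adjacent to at least three blocks. Any $\nu$ disjoint bad sets, together with the blocks, give a simple planar bipartite graph with at least $3\nu$ edges and at most $\nu+K+1$ vertices. Hence $3\nu\le2(\nu+K+1)$, that is, $\nu\le2K+2$.

The nodes whose bags intersect a given bad set form a subtree, and disjoint subtrees come from disjoint bad sets. By Fact A.3, we can choose $O(K)$ nodes whose bags together intersect every bad set. Add a node whose bag contains the tile of $o$, and close the chosen set under lowest common ancestors. Mark all tiles in the chosen bags.

This marks $O(K\log L)$ tiles. Each bag is a union of paths to the root, which gives property 1.

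No channel is bad, so each is adjacent to at most two blocks. The subtree of a channel avoids the chosen nodes, so it lies in one component of the rest of the tree. A marked tile adjacent to the channel occurs both in a bag of that component and in a chosen bag. It therefore lies in one of the at most two chosen bags adjacent to the component. This gives property 2. ∎

## Appendix C

*Proof of Lemma V.1.* Let $\rho=s/(s-1)$. We show that
$$\mathbb E[f(\xi)g(\zeta)]\le\|f\|_\rho\|g\|_\rho\tag{3}$$
for all nonnegative $f$ and $g$. The lemma is the case of indicator functions.

First consider a single pair. By Hölder's inequality it suffices to prove $\|\mathbb E[f\mid\zeta]\|_s\le\|f\|_\rho$. Normalize so that $f(0)=1+\theta$ and $f(1)=1-\theta$, with $|\theta|\le1$. Then $\mathbb E[f\mid\zeta]=1+\theta Z$, where $Z=1$ with probability $\gamma$ and $Z=-\gamma/(1-\gamma)$ otherwise.

We have $\mathbb EZ=0$, $|Z|\le1$, and $\mathbb EZ^2\le2\gamma$. The binomial expansion, Fact A.5, and $\|f\|_\rho\ge1$ give
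$$\mathbb E(1+\theta Z)^s\le1+2^{s+1}\gamma\theta^2=1+(\rho-1)\theta^2\le\|f\|_\rho^2\le\|f\|_\rho^s .$$

For several pairs, condition on all but the last and apply the single-pair inequality. This replaces $f$ and $g$ by their $\rho$-norms in the last coordinate. Induction on the number of pairs gives (3). ∎

## References

[1] J. W. Durham, R. Carli, P. Frasca, and F. Bullo, "Discrete partitioning and coverage control for gossiping robots," *IEEE Trans. Robotics*, 2012. arXiv:1011.1939.

[2] F. Bullo, R. Carli, and P. Frasca, "Gossip coverage control for robotic networks: Dynamical systems on the space of partitions," *SIAM J. Control Optim.*, 2012.

[3] A. Sadeghi, A. B. Asghar, and S. L. Smith, "Approximation algorithms for distributed multi-robot coverage in non-convex environments," arXiv:2005.02471.

[4] T. Iwase, A. Beynier, N. Bredeche, N. Maudet, and J. R. Marden, "Is limited information enough? An approximate multi-agent coverage control in non-convex discrete environments," arXiv:2401.03752.

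[5] S. Alpern and S. Gal, *The Theory of Search Games and Rendezvous*. Kluwer, 2003.

[6] A. Collins, J. Czyzowicz, L. Gąsieniec, A. Kosowski, and R. Martin, "Synchronous rendezvous for location-aware agents," in *Proc. DISC*, 2011.

[7] R. Eguchi, N. Kitamura, and T. Izumi, "Fast neighborhood rendezvous," arXiv:2105.03638.

[8] S. Chen, A. Russell, A. Samanta, and R. Sundaram, "Deterministic blind rendezvous in cognitive radio networks," arXiv:1401.7313.

[9] G.-Y. Jiang and C.-S. Chang, "Using locality-sensitive hashing for rendezvous search," arXiv:2210.17203.

[10] A. Z. Broder, M. Charikar, A. M. Frieze, and M. Mitzenmacher, "Min-wise independent permutations," *J. Comput. Syst. Sci.*, 2000.

[11] H. Whitney, "Analytic extensions of differentiable functions defined in closed sets," *Trans. Amer. Math. Soc.*, 1934.

[12] R. L. Moore, "Concerning triods in the plane and the junction points of plane continua," *Proc. Nat. Acad. Sci.*, 1928.

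[13] R. Seidel, "Backwards analysis of randomized geometric algorithms," in *New Trends in Discrete and Computational Geometry*. Springer, 1993.

[14] A. A. Razborov, "On the distributional complexity of disjointness," *Theoret. Comput. Sci.*, 1992.

[15] A. Bonami, "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Ann. Inst. Fourier*, 1970.

[16] N. Robertson, P. D. Seymour, and R. Thomas, "Quickly excluding a planar graph," *J. Combin. Theory Ser. B*, 1994.

[17] N. Robertson and P. D. Seymour, "Graph minors. III. Planar tree-width," *J. Combin. Theory Ser. B*, 1984.

[18] D. Eppstein, "Subgraph isomorphism in planar graphs and related problems," *J. Graph Algorithms Appl.*, 1999.

[19] A. Gyárfás and J. Lehel, "A Helly-type problem in trees," in *Combinatorial Theory and Its Applications*. North-Holland, 1970.

[20] F. V. Fomin, D. Lokshtanov, N. Misra, and S. Saurabh, "Planar F-deletion: Approximation, kernelization and optimal FPT algorithms," in *Proc. FOCS*, 2012.

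[21] K. Kuratowski, *Topology*, vol. II. Academic Press, 1968.
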